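\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb E}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\begin{document}

\begin{frontmatter}

\title{De Finetti's Theorem for Martingales with a Receding Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-negative martingale that ignores the order of i.i.d.\ observations is a
mixture of likelihood ratios. This is de Finetti's theorem, and it makes
mixtures the natural input to Ville's inequality. Koolen, P\'erez-Ortiz and
Lardy extended that inequality to processes bounded below by a decreasing curve
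$-f(n)$, and obtained such processes from improper priors. We ask whether there
is any other source. We show that all order-invariant martingales above $-f$ are
limits of shifted positive mixtures if and only if
$\sum_n n^{-1}e^{-\lambda f(n)/n}$ diverges for every $\lambda>0$. De Finetti's
theorem thus survives, as a L\'evy--Khintchine formula, for $f(n)=o(n\ln\ln n)$,
and positivity fails for $f(n)\sim\varepsilon n\ln\ln n$. The same test decides
whether martingales of the Gaussian random walk are automatically sub-Gaussian
supermartingales. For one-sided improper priors we find the threshold
$\sqrt{n\ln\ln n}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

De Finetti's theorem can be read as a statement about martingales. Let
$X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a standard Borel space $\cX$, where
$P$ is not a point mass, and let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. We call a
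martingale $(M_n)_{n\ge0}$ \emph{symmetric} if each $M_n$ is an integrable
function of $X_1,\ldots,X_n$ that does not depend on their order. The basic
example is the likelihood ratio $\prod_{i\le n}q(X_i)$ of an alternative $Q$ with
density $q=\mathrm dQ/\mathrm dP$. Write $Q(h)=\int h\dif Q$. If $M\ge0$, the
measures $M_n\dif P^n$ are consistent and exchangeable, and the classic theorem
\citep[see][]{HS} takes the following form.

\begin{theorem}[de Finetti]\label{thm:df}
For every non-negative symmetric martingale there is a unique finite measure
$\pi$ on the set of probability measures on $\cX$ such that
$\ex[M_n\phi(X_1,\ldots,X_n)]=\int Q^n(\phi)\,\pi(\mathrm dQ)$ for all $n$ and
all bounded measurable $\phi$.
\end{theorem}

So a statistician who wants an order-invariant martingale for Ville's inequality
has nothing to choose except a prior.

\paragraph{Receding Lower Bounds}
Throughout, $f:\{0,1,\ldots\}\to[0,\infty)$ is non-decreasing, and $M$ has
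\emph{floor} $f$ if $M_n\ge-f(n)$ almost surely for all $n$. \citet{KPL} prove a
tight version of Ville's inequality for supermartingales with any given floor.
Following \citet{squint}, they apply it to an \emph{improper} mixture, namely
\begin{equation}\label{eq:kpl}
  M_n~=~\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty
  \bigl(e^{\eta S_n-n\eta^2/2}-1\bigr)e^{-\eta^2/2}\frac{\mathrm d\eta}{|\eta|},
  \qquad S_n=\sum_{i\le n}X_i .
\end{equation}
For standard normal data this is a symmetric martingale with floor
$\ln(1+n)/\sqrt{2\pi}$. It has no constant floor, so Theorem~\ref{thm:df} does
not cover it.

\paragraph{Our Question}
Are improper priors the only way to exploit a receding floor? To make this
precise, call $M_0+\sum_{j=1}^Jw_j\bigl(\prod_{i\le n}q_j(X_i)-1\bigr)$ a
\emph{finite mixture} if $M_0\in\mathbb R$, the $q_j$ are probability densities
with respect to $P$, and $w_j\ge0$. The total weight is unrestricted. Call $M$ a
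\emph{generalised mixture} if some sequence of finite mixtures converges to it in
$L^1$ at each fixed time. This class contains~\eqref{eq:kpl}. For which $f$ is
every symmetric martingale with floor $f$ a generalised mixture?

\paragraph{Two Test Cases}
Take fair signs $X_i=\pm1$. The martingale $S_n^2-n$ has floor $n$. It is a
generalised mixture, obtained by placing ever larger weights on ever smaller
biases. Its negative $n-S_n^2$ has floor $n^2$ and is not a generalised mixture.
So there is a threshold, and one might expect to find it at linear floors. It
turns out to be larger by an iterated logarithm.

\paragraph{Earlier Representations}
For Brownian motion, the analogue of Theorem~\ref{thm:df} goes back to
\citet{Widder} and \citet{RS}. Work on ancient solutions of the heat equation
treats non-negative solutions, or those with two-sided polynomial growth bounds
\citep{LZ,CM}. At a fixed sample size, exchangeable laws are \emph{signed}
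mixtures \citep{KS,JKY}. \citet[Theorem~4.4]{FGS}, who credit Crane, give a
de Finetti theorem for infinite non-negative measures, and \citet{WR} use
improper priors to build non-negative processes that are not integrable. Closest
in form to our answer is the description by \citet{BM} of the limits of Bayes
tests of a simple null, which involves a linear term, a quadratic term and a
possibly infinite prior. There one starts from positive priors, whereas we must
extract positivity from the floor. We know of no earlier work that determines
which floors allow this.

\paragraph{Our Contributions}
We answer the question for every monotonic floor and every $P$, by a series test
in the style of \citet{Erdos}. Such tests usually decide whether a boundary is
crossed, or whether a prior can be normalised \citep[see][]{Bals}. Here the test
decides whether the method of mixtures is complete. We also find the exact
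amount of negativity that a floor of order $n\ln\ln n$ permits. We then classify
the martingales of the Gaussian random walk up to that order, and determine which
floors are compatible with a one-sided improper prior. \citet[Section~5]{KPL}
single out one-sided priors as calling for further study.

\section{Main Result}\label{sec:main}

We measure the size of a floor by its \emph{index}
\begin{equation}\label{eq:index}
  \kappa(f)~:=~\inf\Bigl\{c>0:\
  \sum_{n\ge1}\frac1n\exp\Bigl(-\frac{f(n)}{cn}\Bigr)=\infty\Bigr\}
  ~\in~[0,\infty].
\end{equation}
The series converges for $c<\kappa(f)$ and diverges for $c>\kappa(f)$. The index
lies between the lower and upper limits of $f(n)/(n\ln\ln n)$, and it does not
change when a constant is added to $f$.

On a finite alphabet, the representation we aim for is
\begin{equation}\label{eq:LK}
\begin{split}
  M_n~=~&M_0+\sum_{i\le n}b(X_i)+\sum_{i<j\le n}k(X_i,X_j)\\
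  &+\int\Bigl\{\prod_{i\le n}q(X_i)-1-\sum_{i\le n}\bigl(q(X_i)-1\bigr)\Bigr\}
  \,\nu(\mathrm dQ),
\end{split}
\end{equation}
where $b$ and the symmetric kernel $k$ are centred in each argument. On a general
space the alternatives need not have densities, so we use test functions, as in
Theorem~\ref{thm:df}. Let $\cH$ be the space of simple functions $h$ with
$P(h)=0$. Let $K$ be a symmetric bilinear form on $\cH$, and let $\nu$ be a
non-negative measure on the probability measures $Q\ne P$ with
$\int Q(h)^2\dif\nu<\infty$ for all $h\in\cH$. We say that $M$ has
\emph{characteristics} $(K,\nu)$, and call $\nu$ its \emph{prior}, if
\begin{equation}\label{eq:char}
  \ex\Bigl[M_n\prod_{i\le n}h_i(X_i)\Bigr]
  ~=~\int\prod_{i\le n}Q(h_i)\,\nu(\mathrm dQ)+\mathbf 1\{n=2\}K(h_1,h_2)
\end{equation}
for all $n\ge2$ and $h_1,\ldots,h_n\in\cH$. A symmetric martingale is determined
by $M_0$, $M_1$ and its characteristics: writing each indicator as a constant
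plus an element of $\cH$ gives the integral of $M_n$ over any rectangle. In
particular, on a finite alphabet \eqref{eq:char} is equivalent to \eqref{eq:LK},
with $K(g,h)=\ex[k(X_1,X_2)g(X_1)h(X_2)]$.

\begin{theorem}\label{thm:main}
Let $f$ be any floor.
\begin{enumerate}
\item[(a)] If $\kappa(f)<\infty$, then every symmetric martingale with floor $f$
has unique characteristics $(K,\nu)$, and
\[
  K(h,h)~\ge~-\kappa(f)\,P(h^2)\qquad\text{for all }h\in\cH .
\]
\item[(b)] If $0<c<\kappa(f)$, then some symmetric martingale with floor $f$ has
characteristics with $K(h,h)=-c$ for an $h\in\cH$ with $P(h^2)=1$.
\end{enumerate}
\end{theorem}

The sign of $K$ is what separates mixtures from other martingales. The next lemma
is proved in \ref{app:general}.

\begin{lemma}\label{lem:mix}
A symmetric martingale with characteristics $(K,\nu)$ is a generalised mixture if
and only if $K(h,h)\ge0$ for all $h\in\cH$.
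\end{lemma}

Together these answer our question.

\begin{corollary}\label{cor:main}
Every symmetric martingale with floor $f$ is a generalised mixture if and only if
$\kappa(f)=0$.
\end{corollary}

We construct the martingale for part (b) in Section~\ref{sec:tight} and prove
part (a) in Section~\ref{sec:rep}.

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(b)) by Insuring a Short
Position}\label{sec:tight}

We sell the quadratic martingale, and insure against large losses with likelihood
ratios tuned to a geometric grid of times, in the manner of \citet{DR}.

Take a two-valued $h\in\cH$ with $P(h^2)=1$, so that $h^2=1+P(h^3)h$. In this
section put $S_n=\sum_{i\le n}h(X_i)$, $U_n=\sum_{i<j\le n}h(X_i)h(X_j)$ and
\[
  Z_n(\eta)~=~\tfrac12\prod_{i\le n}\bigl(1+\eta h(X_i)\bigr)
  +\tfrac12\prod_{i\le n}\bigl(1-\eta h(X_i)\bigr).
\]
Let $B=\max h^2$. Given $\delta>0$, for all sufficiently small $\eta>0$ and all
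$n$,
\begin{equation}\label{eq:three}
\begin{gathered}
  U_n\le\tfrac12S_n^2,\qquad Z_n(\eta)\ge1-Bn\eta^2,\\
  \ln\bigl(2Z_n(\eta)\bigr)\ge(1-\delta)\eta|S_n|-\tfrac{1+\delta}2n\eta^2 .
\end{gathered}
\end{equation}
The second bound follows from the AM--GM inequality. The third follows from
$\ln(1+x)\ge x-\frac{1+\delta}2x^2$ for small $|x|$ and
$\sum_ih(X_i)^2=n+P(h^3)S_n$.

Choose $c<c_1<c_2<\kappa(f)$, and then $\delta>0$ with
$(1+\delta)c_1/c_2<1-5\delta$. We may replace $f(n)$ by $\min\{f(n),n\ln n\}$,
since the series in \eqref{eq:index} remains convergent at $c_2$. Write
$f(t)=f(\lfloor t\rfloor)$ and set
\begin{gather*}
  t_j=(1+\delta)^j,\qquad \lambda_j=\frac{f(t_j)}{c_1t_j},\qquad
  s_j=\sqrt{2t_j\lambda_j},\\
  \eta_j=\frac{s_j}{t_j},\qquad w_j=2c\,s_j^2e^{-(1-5\delta)\lambda_j}.
\end{gather*}
For $t_{j-1}<n\le t_j$ we have $f(n)/n\le(1+\delta)c_1\lambda_j$. Hence
$\sum_je^{-(1+\delta)c_1\lambda_j/c_2}<\infty$. It follows that
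$\lambda_j\to\infty$, that $f(n)/n\to\infty$, and that
\[
  \sum_jw_j\eta_j^2~=~8c\sum_j\lambda_j^2e^{-(1-5\delta)\lambda_j}~<~\infty .
\]
Also $\eta_j\to0$. Choose $j_0$ so that \eqref{eq:three} holds for all $\eta_j$
with $j\ge j_0$, and so that $\sigma:=\sum_{j\ge j_0}w_j\eta_j^2<c$. Define
\begin{equation}\label{eq:short}
  M_n~=~M_0-cU_n+\sum_{j\ge j_0}w_j\bigl(Z_n(\eta_j)-1\bigr).
\end{equation}
For fixed $n$ we have $\|Z_n(\eta)-1\|_{L^2}=O(\eta^2)$, so the series converges
and $M$ is a symmetric martingale. Its prior puts mass $w_j/2$ on each of
$(1\pm\eta_jh)P$, and $K(h,h)=-c$.

It remains to check the floor. Let $t_j\le n<t_{j+1}$ with $j$ large. By
\eqref{eq:three}, any subcollection of the terms of the series sums to at least
$-B\sigma n$. If $|S_n|\le s_j$, this gives
\[
  M_n-M_0~\ge~-\frac c{c_1}f(n)-B\sigma n~\ge~-f(n).
\]
If instead $|S_n|=rs_j$ with $r>1$, then
\[
  \ln\bigl(2Z_n(\eta_j)\bigr)~\ge~2(1-\delta)\lambda_jr-(1+\delta)^2\lambda_j
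  ~\ge~(1-5\delta)\lambda_j+2\ln r .
\]
Thus $Z_n(\eta_j)\ge2$, and the $j$-th term is at least
$\frac12w_jZ_n(\eta_j)\ge\frac c2S_n^2\ge cU_n$. So
$M_n-M_0\ge-B\sigma n\ge-f(n)$ in this case too.

We conclude that $M_n-M_0\ge-f(n)$ from some time $N$ on. Before time $N$, the
martingale property gives $M_n-M_0\ge-f(N)$. Taking $M_0=f(N)$ completes the
proof.\qed

\subsection{Proof of the Representation (Theorem~\ref{thm:main}(a)) using
Moderate Deviations}\label{sec:rep}

Here we treat a finite alphabet. \ref{app:general} passes to general $\cX$ and
proves uniqueness.

Let $\cX$ have $d+1$ points, all of positive probability. Shifting $M$ and $f$,
we may assume $M_0=0$, so that $\ex|M_n|\le2f(n)$. Put $a_n=f(n)/n$, and call $n$
\emph{good} if $a_n\le\ln n$. The other $n$ contribute at most
$\sum_nn^{-1-1/c}$ to the series in \eqref{eq:index}. As $\kappa(f)<\infty$,
infinitely many $n$ are good. Below, $C$ denotes constants that do not depend on
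$n$.

Let the coordinates of $\xi:\cX\to\mathbb R^d$ be an orthonormal basis of
$\cH\subset L^2(P)$. The laws on $\cX$ are $Q_\theta=(1+\theta\cdot\xi)P$, where
$\theta=Q_\theta(\xi)$ ranges over a simplex $\Theta$ with $0$ in its interior.
Define a linear functional $L$ on polynomials in $\theta$ by $L1=0$ and
\[
  L(\theta_{j_1}\cdots\theta_{j_n})
  ~=~\ex\bigl[M_n\,\xi_{j_1}(X_1)\cdots\xi_{j_n}(X_n)\bigr].
\]
Symmetry makes this well defined. Expanding $\phi$ in the product basis and using
the martingale property, we get
\begin{equation}\label{eq:L}
  L\bigl(Q_\theta^n(\phi)\bigr)~=~\ex\bigl[M_n\phi(X_1,\ldots,X_n)\bigr]
  \qquad\text{for all }\phi:\cX^n\to\mathbb C .
\end{equation}
In particular, $L$ maps the likelihood ratio
$\ell_x(\theta)=\prod_i(1+\theta\cdot\xi(x_i))$ of a sample $x\in\cX^n$ to the
value of $M_n$ at $x$. So $L\ell_x\ge-f(n)$.

At sample size $n$ we use the local parameter $y=\sqrt n\,\theta$. Let
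$F_n(t)=(1+\mathrm it/n)^n$. For fixed $u\in\mathbb R^d$, the function
$\phi=\prod_{j\le n}(1+\mathrm i\,u\cdot\xi(x_j)/\sqrt n)$ is bounded uniformly
in $n$, and $Q_\theta^n(\phi)=F_n(u\cdot y)$. Therefore
\begin{equation}\label{eq:F}
  |F_n(u\cdot y)|\le C\ \text{ on }\Theta,
  \qquad |LF_n(u\cdot y)|\le Cf(n).
\end{equation}

Call a polynomial \emph{flat} if it has no terms of degree below four. We first
find the prior. The tools are Bernstein polynomials, as in the classic proof of
Theorem~\ref{thm:df} \citep[Chapter~VII]{Feller}, and a version of the truncation
inequality for characteristic functions.

\begin{lemma}\label{lem:prior}
There is a measure $\nu\ge0$ on $\Theta\setminus\{0\}$ with
$\int|\theta|^4\dif\nu<\infty$ such that $L\Psi=\int\Psi\dif\nu$ for all flat
$\Psi$. Moreover,
\[
  v(t):=\int\frac{t|\theta|^4}{1+t|\theta|^2}\dif\nu
  \qquad\text{satisfies}\qquad v(n)\le C(1+a_n).
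\]
\end{lemma}

\begin{proof}
Let $\Psi$ be flat and non-negative on $\Theta$, and let
$\hat\theta_n=\frac1n\sum_i\xi(X_i)\in\Theta$. The polynomials
$\Psi_n(\theta)=Q_\theta^n(\Psi(\hat\theta_n))$ have degree at most $\deg\Psi$
and converge to $\Psi$ on $\Theta$. Hence $L\Psi_n\to L\Psi$. By \eqref{eq:L},
\[
  L\Psi_n~=~\ex[M_n\Psi(\hat\theta_n)]~\ge~-Cf(n)\,\ex|\hat\theta_n|^4
  ~\ge~-Cf(n)/n^2 .
\]
Passing to the limit along good $n$ gives $L\Psi\ge0$.

So $R\mapsto L(|\theta|^4R)$ is a positive functional on polynomials. By the
theorems of Weierstrass and Riesz, it is integration against a finite measure
$\rho$ on $\Theta$. If $\Psi$ is flat and $G$ is continuous, then approximating
$G$ from below by polynomials shows that
\begin{equation}\label{eq:compare}
  \Psi\ge|\theta|^4G\ \text{ on }\Theta
  \qquad\Longrightarrow\qquad L\Psi\ge\int G\dif\rho .
\end{equation}

Consider the flat polynomial
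$A_n(t)=\frac12(F_n(t)+F_n(-t))-1+\frac{n-1}{2n}t^2$. Since
$F_n(t)\to e^{\mathrm it}$ locally uniformly on $\mathbb C$, the ratio
$A_n(t)/t^4$ converges locally uniformly to $(\cos t-1+t^2/2)/t^4$, which is
positive on $\mathbb R$. By \eqref{eq:F}, on $\Theta$ we also have
$A_n(y_j)\ge y_j^2/4-C$ for each coordinate $y_j$ and all $n\ge2$. These two
facts give $A_n(y_j)\ge C^{-1}y_j^4/(1+y_j^2)$ for large $n$, and hence
\[
  \sum_{j\le d}A_n(y_j)~\ge~\frac1C\,\frac{|y|^4}{1+|y|^2}
  \qquad\text{on }\Theta .
\]
By \eqref{eq:F}, $L$ maps the left side to at most $C(f(n)+n)$. Now
\eqref{eq:compare} yields
\[
  \int\frac n{1+n|\theta|^2}\dif\rho~\le~C(1+a_n).
\]
Along good $n$ this forces $\rho\{0\}=0$. Put $\nu=|\theta|^{-4}\rho$. Then the
last display is the bound on $v$. For flat $\Psi$, the function
$\Psi/|\theta|^4$ is bounded, and continuous away from the $\rho$-null point $0$.
Applying \eqref{eq:compare} to $\pm\Psi$ gives $L\Psi=\int\Psi\dif\nu$.
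\end{proof}

We do not yet know that cubics are $\nu$-integrable, so we need bounded
substitutes for them.

\begin{lemma}\label{lem:cubic}
Let $n\ge3$, and let $T$ be a homogeneous cubic in $y$ with coefficients at most
$\beta$ in absolute value. There is a polynomial $\widetilde T$ such that
$\widetilde T-T$ is flat and
\[
  |\widetilde T-T|\le C\beta|y|^4\ \text{ for }|y|\le1,\qquad
  |\widetilde T|\le C\beta\ \text{ on }\Theta,\qquad
  |L\widetilde T|\le C\beta f(n).
\]
\end{lemma}

\begin{proof}
The homogeneous cubics have a basis of cubes $(u\cdot y)^3$, so it suffices to
treat one fixed cube. Take $\widetilde T=D_n(u\cdot y)$, where
\[
  D_n(t)~=~\frac{n^2}{(n-1)(n-2)}\operatorname{Im}\bigl(2F_n(t)-F_n(2t)\bigr).
\]
The coefficient of $t^m$ in $F_n$ has modulus at most $1/m!$, so
$D_n(t)=t^3+O(|t|^5)$ on bounded sets, uniformly in $n$. The other two bounds
follow from \eqref{eq:F}.
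\end{proof}

We come to the main step. For $t>0$ define the quadratic form
\[
  K_t(u)~=~L\bigl((u\cdot\theta)^2\bigr)
  -\int(u\cdot\theta)^2\frac{t|\theta|^2}{1+t|\theta|^2}\dif\nu ,
\]
which is finite and non-increasing in $t$. If $K_n$ is negative in some
direction, we show that the floor at time $n$ forces prior mass at the scale
$|\theta|\approx n^{-1/2}$. Lemma~\ref{lem:prior} limits how much of this mass
there can be.

\begin{lemma}\label{lem:key}
$K_t(u)\ge-\kappa(f)$ for all $t>0$ and all unit vectors $u$.
\end{lemma}

\begin{proof}
Suppose not. Then there is $\mu>\kappa(f)$ such that
$\mu_n:=-\min_{|u|=1}K_n(u)\ge\mu$ for all large $n$. Let $n$ be large and good,
let $u$ attain the minimum, and define $z>0$ by
\[
  z^2~=~2a_n/\mu+d+2 .
\]
Note that $z^2\le C\ln n$. Choose samples $x^\pm\in\cX^n$ whose letter counts are
within $1$ of those prescribed by $nQ_{\pm zu/\sqrt n}$. Put
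$\Phi=\frac12(\ell_{x^+}+\ell_{x^-})$, so that $L\Phi\ge-f(n)$. Let $\Phi_m$ be
the homogeneous part of $\Phi$ of degree $m$.

\emph{Low-order terms.} The power sums
$p_m=\sum_i(\theta\cdot\xi(x_i^\pm))^m$ are forms of degree $m$ in $y$. With
error terms referring to their coefficients,
\[
  p_1=\pm z\,u\cdot y+O(n^{-1/2}),\qquad p_2=|y|^2+O(zn^{-1/2}),\qquad
  p_3=O(n^{-1/2}).
\]
The parts of $\ell_{x^\pm}$ of degree one, two and three are $p_1$,
$(p_1^2-p_2)/2$ and $(p_1^3-3p_1p_2+2p_3)/6$. Averaging over the sign, and
writing $\Gamma=\frac12\bigl(z^2(u\cdot y)^2-|y|^2\bigr)$, we obtain
\begin{equation}\label{eq:low}
  \Phi_1=O(n^{-1/2}),\qquad \Phi_2=\Gamma+O(zn^{-1/2}),\qquad
  \Phi_3=O(z^2n^{-1/2}).
\end{equation}

\emph{The remainder.} The empirical law of $x^\pm$ is $Q_{\hat\theta}$ with
$|\hat\theta|=z/\sqrt n+O(1/n)$. It maximises the likelihood, so on $\Theta$
\[
  \ln\ell_{x^\pm}~\le~n\operatorname{KL}(Q_{\hat\theta}\|P)
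  ~=~z^2/2+O(z^3n^{-1/2}).
\]
Hence $0\le\Phi\le Ce^{z^2/2}$ on $\Theta$. For complex $y$ with $|y|\le2$, the
inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
$|\Phi|\le Ce^{2z}\le Ce^{z^2/2}$. Cauchy's estimates then give
$\sum_{m\ge4}|\Phi_m|\le Ce^{z^2/2}|y|^4$ for $|y|\le1$.

The polynomial $\Psi=\Phi-1-\Phi_1-\Phi_2-\widetilde\Phi_3$ is flat. Put
\[
  R~=~\Psi+\Phi_2\frac{|y|^2}{1+|y|^2}
  ~=~\Phi-1-\Phi_1-\frac{\Phi_2}{1+|y|^2}-\widetilde\Phi_3 .
\]
We bound $R$ using the first expression when $|y|\le1$, and the second when
$|y|>1$. In the latter case $|\Phi_1|\le C$, because $|y|\le C\sqrt n$ on
$\Theta$. The result is $|R|\le Ce^{z^2/2}|y|^4/(1+|y|^2)^2$ on $\Theta$. Since
$v'(n)=\int|\theta|^4(1+|y|^2)^{-2}\dif\nu$, it follows that
\begin{equation}\label{eq:rem}
  \int|R|\dif\nu~\le~Ce^{z^2/2}n^2v'(n).
\end{equation}

\emph{Using the floor.} By Lemma~\ref{lem:prior} applied to $\Psi$,
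\[
  -f(n)~\le~L\Phi~=~L\Phi_1+L\widetilde\Phi_3
  +\Bigl[L\Phi_2-\int\Phi_2\frac{|y|^2}{1+|y|^2}\dif\nu\Bigr]+\int R\dif\nu .
\]
By \eqref{eq:low} and Lemma~\ref{lem:cubic}, the first two terms are
$O(1+z^2a_n\sqrt n)$. Replacing $\Phi_2$ by $\Gamma$ changes the bracket by
$O(z\sqrt n\,(1+v(n)))$. As $n$ is good, both errors are $o(n)$. With $\Gamma$ in
place of $\Phi_2$, and $e_1,\ldots,e_d$ the standard basis, the bracket equals
\[
  \frac n2\Bigl(z^2K_n(u)-\sum_{j\le d}K_n(e_j)\Bigr)
  ~\le~-\frac n2(z^2-d)\mu_n~\le~-f(n)-\mu n .
\]
So $\int R\dif\nu\ge\mu n/2$ for all large good $n$. Comparing with
\eqref{eq:rem}, we find
\begin{equation}\label{eq:key}
  \frac1ne^{-a_n/\mu}~\le~Cv'(n).
\end{equation}

\emph{Summing over time.} Fix $c$ with $\kappa(f)<c<\mu$. By \eqref{eq:key} and
Lemma~\ref{lem:prior}, for large good $n$,
\[
  \frac1ne^{-a_n/c}~\le~\frac Cn\,\frac{e^{-a_n/\mu}}{(1+a_n)^2}
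  ~\le~C\frac{v'(n)}{(1+v(n))^2}.
\]
The function $v'/(1+v)^2$ is non-increasing, and its integral over $(0,\infty)$
is at most $1$. So the good $n$ also contribute a finite amount to the series in
\eqref{eq:index}. This contradicts $c>\kappa(f)$.
\end{proof}

\begin{corollary}\label{cor:finite}
On a finite alphabet, $M$ has characteristics that satisfy the bound in
Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{proof}
Let $t\to\infty$ in Lemma~\ref{lem:key}. Monotone convergence gives
$\int|\theta|^2\dif\nu<\infty$ and
$L((u\cdot\theta)^2)-\int(u\cdot\theta)^2\dif\nu\ge-\kappa(f)|u|^2$. This is
\eqref{eq:char} for two factors, with the required bound on $K$. For four or more
factors, \eqref{eq:char} is Lemma~\ref{lem:prior}. For three factors, fix a
homogeneous cubic $T$ and apply Lemma~\ref{lem:cubic} to
$T(y)=n^{3/2}T(\theta)$. As $\widetilde T-T(y)$ is flat and
$|\widetilde T|\le C|y|^2$ on $\Theta$,
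\[
  n^{3/2}\Bigl(LT(\theta)-\int T(\theta)\dif\nu\Bigr)
  ~=~L\widetilde T-\int\widetilde T\dif\nu~=~O(f(n)+n).
\]
Letting $n\to\infty$ along good $n$ gives $LT=\int T\dif\nu$.
\end{proof}

\section{The Gaussian Random Walk and Examples}\label{sec:gauss}

Let $P=N(0,1)$ and $S_n=\sum_{i\le n}X_i$. A \emph{walk martingale} is a
martingale of the form $M_n=\psi_n(S_n)$, such as \eqref{eq:kpl}. For $n\ge1$ we
use the continuous version $\psi_n(s)=\ex\,\psi_{n+1}(s+X_1)$. For these
martingales the representation holds pointwise.

\begin{theorem}\label{thm:gauss}
If $\kappa(f)<\infty$, every walk martingale with floor $f$ has a unique
representation
\begin{equation}\label{eq:gauss}
  \psi_n(s)=M_0+bs+\frac\gamma2(s^2-n)
  +\int\bigl(e^{\eta s-n\eta^2/2}-1-\eta s\mathbf 1\{|\eta|\le1\}\bigr)
  \nu(\mathrm d\eta),
\end{equation}
where $\nu\ge0$ is a measure on $\mathbb R\setminus\{0\}$ with
$\int\min\{1,\eta^2\}\dif\nu<\infty$, $b\in\mathbb R$ and $\gamma\ge-\kappa(f)$.
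For any $f$ and $0<c<\kappa(f)$, some martingale \eqref{eq:gauss} with
$\gamma=-c$ has floor $f$.
\end{theorem}

\begin{proof}
Let $(K,\nu)$ be the characteristics of $M$, and fix $h\in\cH$. By
\eqref{eq:char}, the finite measure $\int Q^\infty Q(h)^4\,\nu(\mathrm dQ)$ has
density $\ex[M_{n+4}\prod_{i=1}^4h(X_{n+i})\mid\mathcal F_n]$ on $\mathcal F_n$
with respect to $P^\infty$. This density is a function of $S_n$, which is
independent of $(X_i-X_1)_{i\le n}$ under $P^\infty$. So, up to total mass, the
differences $(X_i-X_1)_{i\ge2}$ have the same law under both measures. In
particular, their empirical distribution converges almost surely to a normal law
of unit variance. As $h$ is arbitrary, $\nu$-almost every $Q$ is of the form
$N(\eta,1)$. Taking $h=\operatorname{sign}$ gives
$\int\min\{1,\eta^2\}\dif\nu<\infty$.

For fixed $n$, the integrand in \eqref{eq:gauss} at $s=S_n$ has $L^1$ norm
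$O(\min\{1,\eta^2\})$. The integral is therefore a walk martingale with
characteristics $(0,\nu)$. Subtracting it from $M$ leaves a walk martingale
$r_n(S_n)$ with characteristics $(K,0)$. Now $r_3(S_3)$ is orthogonal to all
products $h_1(X_1)h_2(X_2)h_3(X_3)$ with $h_i\in\cH$. By the Hoeffding
decomposition, $r_3(x_1+x_2+x_3)$ is a sum of locally integrable functions that
each omit a variable. Applying $\partial_1\partial_2\partial_3$ gives $r_3'''=0$
in the sense of distributions.

Hence $r_n(s)=M_0+bs+\frac\gamma2(s^2-n)$ for $n\le3$. Both sides define
martingales with zero prior, so they agree for all $n$. We have
$K(h,h)=\gamma\,(\ex[X_1h(X_1)])^2$, and letting $h(x)\to x$ in $L^2(P)$ gives
$\gamma\ge-\kappa(f)$. Uniqueness follows from that of $(K,\nu)$.

For the last claim, repeat Section~\ref{sec:tight} with $U_n=\frac12(S_n^2-n)$
and $Z_n(\eta)=\cosh(\eta S_n)e^{-n\eta^2/2}$. These satisfy \eqref{eq:three}
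with $B=1$.
\end{proof}

\citet{KPL} use \eqref{eq:kpl} for sub-Gaussian data. Below the threshold, every
walk martingale can be used in this way.

\begin{corollary}\label{cor:subg}
We have $\kappa(f)=0$ if and only if every walk martingale with floor $f$ remains
a supermartingale for all data that satisfy
$\ex[e^{\eta X_{n+1}}\mid\mathcal F_n]\le e^{\eta^2/2}$ for all
$\eta\in\mathbb R$ and $n\ge0$.
\end{corollary}

\begin{proof}
Such data have conditional mean zero and conditional variance at most one. If
$\kappa(f)=0$ then $\gamma\ge0$, so the polynomial part and each integrand in
\eqref{eq:gauss} give supermartingales. Fubini's theorem applies because, for
fixed $n$ and $|\eta|\le1$, the integrand is $O(\eta^2e^{2|s|})$. If
$\kappa(f)>0$, take the Gaussian version of \eqref{eq:short} and the data
$X_i=0$. Then $M_1-M_0\ge(c-\sigma)/2>0$.
\end{proof}

\begin{example}[The floor determines the martingale]
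Suppose that $\kappa(f)=0$, that $M_0=0$ and that each $\psi_n$ is even. By
uniqueness, $b=0$ and $\nu$ is symmetric. Each $\psi_n$ is convex, so the best
floor is
\[
  f_*(n)~=~-\psi_n(0)~=~\frac\gamma2n+\int\bigl(1-e^{-n\eta^2/2}\bigr)
  \nu(\mathrm d\eta).
\]
These are exactly the Bernstein functions that vanish at zero, restricted to the
integers. The increments of $f_*$ are the moments of a finite measure in the
variable $e^{-\eta^2/2}\in(0,1]$, so they determine $\gamma$ and $\nu$. Thus
\eqref{eq:kpl} is the \emph{only} even walk martingale whose minimum at each time
$n\ge0$ is $-\ln(1+n)/\sqrt{2\pi}$.
\end{example}

\begin{example}[A gap]
On a finite alphabet, a symmetric martingale with a floor $o(n\ln\ln n)$ in fact
has a floor $O(n)$. Indeed, $k$ in \eqref{eq:LK} is then positive semidefinite,
so $\sum_{i<j}k(X_i,X_j)\ge-\frac12\sum_ik(X_i,X_i)$. The integrand is at least
$-Cn|\theta|^2$, because $\prod_i(1+w_i)\ge1+\sum_i(w_i-w_i^2)$ when all
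$|w_i|\le\frac12$, and otherwise $|\theta|$ is bounded away from zero. So no best
floor grows like $n\sqrt{\ln\ln n}$, for instance.
\end{example}

\section{One-sided Improper Priors}

\citet{KPL} observe that restricting \eqref{eq:kpl} to $\eta>0$ destroys its
lower bound. One might hope to repair this with a different infinite prior on
$\eta>0$, or with a correction term. Theorem~\ref{thm:gauss} lists the possible
corrections, which lets us determine the exact cost of a repair. The proof is in
\ref{app:onesided}.

\begin{theorem}\label{thm:onesided}
Let $f$ be any floor.
\begin{enumerate}
\item[(a)] If $\kappa(f^2)=0$, then every walk martingale with floor $f$ whose
prior is concentrated on $(0,\infty)$ has a finite prior, and equals a constant
plus $\int e^{\eta S_n-n\eta^2/2}\,\nu(\mathrm d\eta)$.
\item[(b)] If $\kappa(f^2)>0$, then some martingale \eqref{eq:gauss} with
$\gamma=0$ and an infinite prior on $(0,1]$ has floor $f$.
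\end{enumerate}
\end{theorem}

So a one-sided improper prior is incompatible with every floor
$o(\sqrt{n\ln\ln n})$, and is possible with a floor asymptotic to
$\varepsilon\sqrt{n\ln\ln n}$ for any $\varepsilon>0$. The two-sided prior in
\eqref{eq:kpl} costs only $\ln n$.

\section{Discussion}

We determined the floors under which de Finetti's theorem persists, and used the
resulting formula to study the Gaussian random walk. We close with some comments
on interpretation and scope.

\paragraph{Why an iterated logarithm?}
Here is the intuition. Selling $c$ units of $\frac12(S_n^2-n)$ loses about
$cn\ln\ln n$ at the extremes that the walk is certain to visit. Deviations beyond
these extremes are rare enough to be insured by a prior with
$\int\eta^2\dif\nu<\infty$, while deviations short of them are not. The floor
must absorb the uninsured loss. Selling $S_n$ instead loses order
$\sqrt{n\ln\ln n}$, which matches Theorem~\ref{thm:onesided}.

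\paragraph{Does the generalised Ville inequality have other inputs?}
Among symmetric martingales with floor $o(n\ln\ln n)$, it does not. The design
choices are a prior, a linear statistic and a positive semidefinite quadratic
statistic, and the last two are themselves limits of mixtures. Symmetry cannot be
dropped, since every generalised mixture is symmetric.

\paragraph{How rigid is the one-sided obstruction?}
It depends on the prior having no mass at all on negative drifts. For $n\ge1$ and
$\varepsilon>0$ consider
\[
  \psi_n(s)~=~\int_0^1\bigl(e^{\eta s-n\eta^2/2}-1\bigr)\frac{\mathrm d\eta}\eta
  +\varepsilon e^{-s-n/2}.
\]
By \eqref{eq:lower} below, the integral is at least $-1-\ln(s_-+\sqrt n)$, where
$s_-=\max\{-s,0\}$. For $s\ge-n$ this is at least $-1-\ln(2n)$. For $s<-n$ we get
$\psi_n(s)\ge\varepsilon e^{|s|/2}-1-\ln(2|s|)$, which is bounded below. So one
arbitrarily small atom on the negative side restores a logarithmic floor.

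\paragraph{What is not covered?}
We give no classification when $\kappa(f)=\infty$, beyond showing that mixtures
do not suffice. Our results also concern martingales under a fixed law. A
supermartingale may discard capital in a way that depends on the data, and then
the functional $L$ is no longer defined.

\appendix

\section{General Sample Spaces}\label{app:general}

Let $\cA$ be a finite measurable partition of $\cX$. We always merge null cells
into other cells. Let $M_n^{\cA}$ be the conditional expectation of $M_n$ given
the cells that contain $X_1,\ldots,X_n$. This is a symmetric martingale on a
finite alphabet, and it inherits any floor of $M$. We also use that a finite
measure on the set of laws $Q$ is determined by its \emph{moments}, that is, by
the integrals of the products $Q(A_1)\cdots Q(A_n)$, $n\ge0$.

\subsection{End of the Proof of Theorem~\ref{thm:main}(a)}

By Corollary~\ref{cor:finite}, each $M^{\cA}$ has characteristics
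$(K_{\cA},\nu_{\cA})$ that satisfy the required bound. For $h\in\cH$, consider
the symmetric martingale
\[
  N_n^h~=~\ex\Bigl[M_{n+4}\prod_{i=1}^4h(X_{n+i})\Bigm|\mathcal F_n\Bigr].
\]
Given sets $A_1,\ldots,A_n$, we may modify them and $h$ on a null set so that all
are measurable with respect to one partition $\cA$. By \eqref{eq:char}, the
integral of $N_n^h$ over $A_1\times\cdots\times A_n$ is then
\begin{equation}\label{eq:rect}
  \int Q(h)^4\prod_{i\le n}Q(A_i)\,\nu_{\cA}(\mathrm dQ)~\ge~0 .
\end{equation}
So $N^h\ge0$, and Theorem~\ref{thm:df} provides its mixing measure $\rho_h$. For
$g,h\in\cH$, the measures $Q(g)^4\rho_h$ and $Q(h)^4\rho_g$ have the same moments
by symmetry of $M$, and are therefore equal.

Let $g_1,g_2,\ldots$ be the centred indicators of the sets in a countable
generating algebra. The function $w(Q)=\sum_j2^{-j}Q(g_j)^4$ is positive for
$Q\ne P$. On $\{Q\ne P\}$ define
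\[
  \nu~=~\frac1w\sum_j2^{-j}\rho_{g_j}.
\]
Then $\rho_h=Q(h)^4\nu$ on that set, for every $h\in\cH$.

If $P(A)=0$, then $\int Q(A)\dif\rho_h=0$ for every $h$, so $Q(A)=0$ for
$\nu$-almost every $Q$. It therefore suffices to verify \eqref{eq:char} for
functions that are measurable with respect to one partition $\cA$. For such $h$,
comparing moments with \eqref{eq:rect} shows that the image of $\rho_h$ under
$Q\mapsto Q|_{\cA}$ is $Q(h)^4\nu_{\cA}$. Letting $h$ run through a basis, we see
that the image of $\nu$ agrees with $\nu_{\cA}$ away from the point $P|_{\cA}$,
where the integrands vanish. Hence $\int Q(h)^2\dif\nu<\infty$, and
\eqref{eq:char} holds for $n\ge3$. The case $n=2$ defines a form $K$ that extends
every $K_{\cA}$, and so satisfies the bound.

Finally, \eqref{eq:char} determines the moments of each finite measure
$Q(g_j)^4\nu$. So it determines $\nu$, and then $K$.\qed

\subsection{Proof of Lemma~\ref{lem:mix}}

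Let $h\in\cH$ with $|h|\le1$, and put
\[
  \phi_m~=~h(X_1)h(X_2)\prod_{i=1}^m\bigl(1-h(X_{2i+1})h(X_{2i+2})\bigr).
\]
Under $Q^\infty$ this has mean $Q(h)^2(1-Q(h)^2)^m$, which is non-negative and
vanishes at $Q=P$. So $\ex[M_{2m+2}\phi_m]\ge0$ for finite mixtures. As $\phi_m$
is bounded, the same holds for generalised mixtures. On the other hand,
\eqref{eq:char} and dominated convergence give
\[
  \ex[M_{2m+2}\phi_m]~=~K(h,h)+\int Q(h)^2\bigl(1-Q(h)^2\bigr)^m\dif\nu
  ~\longrightarrow~K(h,h).
\]
This proves necessity.

Conversely, let $K\ge0$. Generalised mixtures form a convex cone that contains
the constants and is closed under $L^1$ convergence at each fixed time. Along a
generating sequence of partitions, $M_n^{\cA}\to M_n$ in $L^1$. Each $M^{\cA}$
has characteristics whose bilinear form is a restriction of $K$. So we may assume
that $\cX$ is finite and use \eqref{eq:LK}. For $h\in\cH$ write
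$\ell_n(h)=\prod_{i\le n}(1+h(X_i))$. As $\varepsilon\downarrow0$,
\[
  \frac{\ell_n(\varepsilon h)-1}\varepsilon\to\sum_ih(X_i),\qquad
  \frac{\ell_n(\varepsilon h)+\ell_n(-\varepsilon h)-2}{2\varepsilon^2}
  \to\sum_{i<j}h(X_i)h(X_j).
\]
The first limit covers every linear term. After diagonalising $K$, the second
covers the quadratic term. The integral in \eqref{eq:LK} is a limit of integrals
against finitely supported measures, each of which is a finite mixture plus a
linear term.\qed

\section{Proof of Theorem~\ref{thm:onesided}}\label{app:onesided}

Both parts are first-order versions of the arguments in Section~\ref{sec:main}.

\subsection{Proof of Part (a)}

We may assume $M_0=0$, since $(f+|M_0|)^2\le2f^2+2M_0^2$ also has index zero. As
$f\le1+f^2$, we have $\kappa(f)=0$. So \eqref{eq:gauss} holds with $\gamma\ge0$.
Put
\[
  \alpha_n=\frac{f(n)}{\sqrt n},\qquad
  \epsilon_n=\frac1{\sqrt n}\int\min\{1,n\eta^2\}\dif\nu,\qquad
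  V_n=\int_{(n^{-1/2},1]}\eta\dif\nu .
\]
At $s=0$ the floor gives $\gamma n/2+\int(1-e^{-n\eta^2/2})\dif\nu\le f(n)$. Hence
$\epsilon_n\le3\alpha_n$. Also $\gamma=0$, because $\kappa(f^2)=0$ implies
$\liminf f(n)/n=0$.

For $y,z>0$ we have
$e^{zy-y^2/2}-1-zy\mathbf 1\{y\le1\}\le2e^{z^2/2}\min\{1,y^2\}$. With
$y=\sqrt n\,\eta$, the floor at $s=z\sqrt n$ therefore gives
\begin{equation}\label{eq:first}
  z(V_n-b)~\le~\alpha_n+2e^{z^2/2}\epsilon_n .
\end{equation}
Taking $z=1$ shows that $V_n\le C(1+\alpha_n)$.

Let $W_n=\sum_{m\le n}\epsilon_m/m$. This is the $\nu$-integral of
$\sum_{m\le n}m^{-3/2}\min\{1,m\eta^2\}$, which is at most
$C\min\{1,\eta,\sqrt n\,\eta^2\}$. Splitting the integral at $n^{-1/2}$ and $1$
gives
\[
  W_n~\le~C(1+V_n+\epsilon_n)~\le~C(1+\alpha_n).
\]

Suppose that $V_n-b\ge\mu>0$ for some $n$, and hence for all larger $n$. Taking
$z=1+\alpha_n/\mu$ in \eqref{eq:first} gives
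$e^{-\alpha_n^2/\mu^2}\le C\epsilon_n$. Thus, for large $n$,
\[
  \frac1ne^{-2\alpha_n^2/\mu^2}~\le~C\frac{\epsilon_n/n}{(1+\alpha_n)^2}
  ~\le~C\frac{W_n-W_{n-1}}{(1+W_n)^2}.
\]
The right side is summable, which contradicts $\kappa(f^2)=0$. We conclude that
$b':=b-\int_{(0,1]}\eta\dif\nu\ge0$, and that
\[
  \psi_n(s)~=~b's+\int\bigl(e^{\eta s-n\eta^2/2}-1\bigr)\dif\nu .
\]
As $s\to-\infty$, the integral decreases to $-\nu((0,\infty))$. Since $\psi_1$ is
bounded below, $\nu$ is finite and $b'=0$.\qed

\subsection{Proof of Part (b)}

Choose $0<c<\kappa(f^2)$ and $\beta>0$ with $32\beta^2<c$. We may replace $f(n)$
by $\min\{f(n),n^{3/4}\}$, since the series for $f^2$ remains convergent at $c$.
Grouping its terms dyadically gives
$\sum_j\exp\bigl(-2f(2^j)^2/(c2^j)\bigr)<\infty$. In particular
$f(n)/\sqrt n\to\infty$. Set
\[
  s_j=\frac{f(2^j)}{2\beta},\qquad \eta_j=\frac{s_j}{2^{j+1}},\qquad
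  \lambda_j=\frac{s_j^2}{2^{j+2}},\qquad w_j=2\beta s_je^{-\lambda_j}.
\]
Then $\eta_j\to0$, $\lambda_j\to\infty$ and
$\sum_jw_j\eta_j=4\beta\sum_j\lambda_je^{-\lambda_j}<\infty$. For large $j_0$,
the infinite measure
\[
  \nu(\mathrm d\eta)~=~\frac\beta2\mathbf 1\{0<\eta\le1\}\frac{\mathrm d\eta}\eta
  +\sum_{j\ge j_0}w_j\delta_{\eta_j}(\mathrm d\eta)
\]
lives on $(0,1]$ and has $\int\eta\dif\nu\le\beta$. Define
\[
  \psi_n(s)~=~M_0-\beta s+\int\bigl(e^{\eta s-n\eta^2/2}-1\bigr)\dif\nu .
\]
For $\eta>0$ the integrand satisfies
\begin{equation}\label{eq:lower}
  e^{\eta s-n\eta^2/2}-1~\ge~-\min\bigl\{1,\eta(s_-+\sqrt n)\bigr\}.
\end{equation}

Let $2^j\le n<2^{j+1}$ with $j$ large. For $s\le s_j$, \eqref{eq:lower} gives
$\psi_n(s)-M_0\ge-f(n)/2-\beta\sqrt n$. For $s=rs_j$ with $r>1$, we have
\[
  \eta_js-n\eta_j^2/2~\ge~(2r-1)\lambda_j~\ge~\lambda_j+\ln r .
\]
The atom at $\eta_j$ then contributes at least
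$\frac12w_jre^{\lambda_j}=\beta s$, so $\psi_n(s)-M_0\ge-\beta\sqrt n$. In both
cases $\psi_n-M_0\ge-f(n)$ from some time $N$ on. As in Section~\ref{sec:tight},
taking $M_0=f(N)$ completes the proof.\qed

\end{document}
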